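# The Constrained Weighted Completion Time Problem with Two Agents: A PTAS, but No Efficient PTAS unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents with disjoint sets of jobs share a single machine. The weighted sum of completion times of the first agent is to be minimized, while that of the second agent must stay within a hard budget. This problem was known to be NP-hard in the ordinary sense. We prove that it is strongly NP-hard, and that it has no efficient polynomial time approximation scheme unless FPT = W[1]. Under the Exponential Time Hypothesis, no approximation scheme runs in time $f(\varepsilon)|I|^{O(\varepsilon^{-1/1000})}$, where $|I|$ is the binary input length. We also give a scheme that respects the budget exactly and runs in time $|I|^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. Under this hypothesis, the best possible exponent therefore lies between two positive powers of $1/\varepsilon$.

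## 1 Introduction

A single machine has to process $n$ jobs, which are partitioned into two sets $A$ and $B$. Every job $j$ has a positive integer processing time $p_j$. Every $a\in A$ has a positive integer weight $w_a$, and every $b\in B$ has a positive integer weight $u_b$. We put $u_a=w_b=0$. A schedule is a permutation of the jobs. We write $C_j$ for the completion time of $j$, and $i\prec j$ if $i$ precedes $j$. Given a budget $U$, the problem is

$$\text{minimize }\sum_{a\in A}w_aC_a\qquad\text{subject to }\sum_{b\in B}u_bC_b\le U.\tag{1}$$

We call the two sums the *$w$-cost* and the *$u$-cost*. Problem (1) is the case of disjointly supported weights in the constrained minimum weighted sum of job completion times problem (CWSCT) of Levin & Woeginger [12]. We denote it by 2A-CWSCT. The NP-hardness proof in [12] already produces instances of this kind.

**Our Results.** A polynomial time approximation scheme (PTAS) returns a schedule that obeys the budget and has $w$-cost at most $(1+\varepsilon)\mathrm{OPT}$. It is *efficient* if it runs in time $f(\varepsilon)|I|^{O(1)}$ for a computable $f$. It is *fully polynomial* (an FPTAS) if $f$ is polynomial in $1/\varepsilon$.

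The method of [12] guesses $O(1/\varepsilon)$ jobs, which puts $1/\varepsilon$ into the exponent of the running time. Our main result, in Section 3, shows that an expense of this kind cannot be avoided. Problem 2A-CWSCT has no efficient PTAS unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), even the exponent $O(\varepsilon^{-1/1000})$ is impossible.

Before that, Section 2 proves strong NP-hardness. Unless P = NP, this excludes an FPTAS even if the budget may be exceeded by a factor $1+\varepsilon$. Section 4 gives a PTAS for 2A-CWSCT with exponent $O(\varepsilon^{-1}\log\varepsilon^{-1})$. We have not optimized the constant $1/1000$, and the exact power of $1/\varepsilon$ remains open.

**Known Results.** Without a budget, the optimal schedules are exactly the *Smith orders*, which list the jobs by non-increasing ratio of weight to processing time [18]. Agnetis, Mirchandani, Pacciarelli & Pacifici [2] show that (1) with unit weights is NP-hard and solvable in pseudo-polynomial time. Oron, Shabtay & Steiner [15] prove NP-hardness for unit processing times. Hermelin et al. [8] study parameterized special cases, and Agnetis, de Pascale & Pacciarelli [3] give a Lagrangian branch-and-bound algorithm.

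Lee, Choi, Leung & Pinedo [11] obtain fully polynomial schemes through multi-objective shortest paths. Such a reduction works when the order of each agent's jobs is known in advance, as it is for unit weights. By Theorem 1, it cannot extend to arbitrary weights unless P = NP. Ng, Cheng & Yuan [14] prove strong NP-hardness when the single budget is replaced by a deadline for every job of $B$. For (1) itself, we know of no earlier lower bound beyond ordinary NP-hardness.

The closest work is [12], which states a PTAS for general CWSCT. We do not rely on it, because the analysis in its conference version has a gap. Lemma 4 there bounds the cost of a swap by excluding the critical pairs that are active in the optimum, but the swapped pair may be critical and inactive.

For an example, take a job $a$ with $(p,w,u)=(1,1,0)$, a job $b$ with $(D,0,2D+1)$, and $m$ jobs with $(1,0,2)$, where $D>m\ge1/\varepsilon$. Let $U$ be the $u$-cost of running the $m$ jobs, then $a$, then $b$. Here $\mathrm{OPT}=m+1$, and the correct guesses contain no jobs. With these guesses the Lagrangian step swaps $a$ with $b$ and returns cost $D+1$. We therefore prove the upper bound for (1) from scratch. We claim no upper bound for general CWSCT.

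## 2 Strong NP-hardness

Suppose that $w_a=p_a$ for all $a\in A$. Then the $w$-cost is a constant plus $\sum_{b\prec a}p_bp_a$, where $a\in A$ and $b\in B$. By Kronecker substitution, this one number can record several sums.

**Lemma 1.** *Let every $b\in B$ have a vector $f(b)=(f_0(b),\dots,f_{d-1}(b))$, and let every $a\in A$ have a vector $g(a)=(g_0(a),g_1(a),\dots)$. Suppose that the entries are non-negative integers with $f_s(b)g_t(a)\le R$. For an integer $M>\nu R$ put*
$$\ell_b=\sum_s f_s(b)M^s,\qquad q_a=\sum_t g_t(a)M^{dt}.$$
*If $\Pi\subseteq B\times A$ has at most $\nu$ pairs, then digit number $s+dt$ of $\sum_{\Pi}\ell_bq_a$ in base $M$ equals $\sum_\Pi f_s(b)g_t(a)$.*

*Proof.* Expand the products. Every coefficient is smaller than $M$, so there are no carries. ∎

In particular, $\sum_\Pi\ell_bq_a$ determines $\sum_\Pi\Phi(b,a)$ for every linear combination $\Phi$ of the functions $f_s(b)g_t(a)$.

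We reduce from the NP-complete problem of deciding whether a cubic graph on the vertices $1,\dots,N$ has an independent set of size $k$ [5]. Let $m=3N+1$. We create the following jobs.

- There are *skeleton jobs* $a_1,\dots,a_m\in A$ and $b_1,\dots,b_m\in B$. Both $a_i$ and $b_i$ have the label $(0,i,i)$.
- Every edge $e=\{v,v'\}$ is a job in $A$ with label $(1,3v,3v')$.
- Every vertex $v$ is a job in $B$ with label $(1,3v-2,3v+1)$.

The vector $f$ or $g$ of a job lists all monomials of degree at most 5 in its label. Apply Lemma 1 with $\nu=|A||B|$, and set $p_a=w_a=q_a$ and $p_b=u_b=\ell_b$. These numbers are polynomially bounded. For a schedule, let $X=\sum_{b\prec a}\ell_bq_a$.

For a vertex or edge job $j$, let $\mathrm{pos}(j)$ be the number of skeleton jobs of the other agent that precede $j$. If $j$ has label $(1,z,z')$, let $F_j(x)=(x-z)^2(x-z')^2$. Consider four conditions:

1. $\sum_{b_i\prec a_j}(2i-2j-1)=\sum_{i\le j}(2i-2j-1)$;
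2. $\sum_jF_j(\mathrm{pos}(j))=0$;
3. $\sum_v\mathrm{pos}(v)=\sum_v(3v-2)+3k$;
4. $\sum_e\big(\mathrm{pos}(e)/3-|\{v:v\prec e\}|\big)=3k$.

The term $2i-2j-1$ is negative for $i\le j$ and positive otherwise. So condition 1 says that the skeleton is ordered as $b_1,a_1,b_2,a_2,\dots$

Condition 2 puts every edge job at position $3v$ for one of its endpoints $v$. It also makes every vertex job $v$ either *early* (position $3v-2$) or *late* (position $3v+1$). Condition 3 says that exactly $k$ vertices are late.

An edge job at position $3v$ is preceded by the vertex jobs $1,\dots,v-1$, by $v$ if $v$ is early, and by no other vertex job. Hence condition 4 says that $3k$ edges are placed at late vertices. Then every late vertex receives all three of its edges, so the late vertices are independent. Conversely, an independent set of size $k$ yields such a schedule: make its vertices late and give each of them its three edges.

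Given condition 1, we have
$$F_e(\mathrm{pos}(e))=F_e(0)+\sum_{b_i\prec e}\big(F_e(i)-F_e(i-1)\big),$$
$$F_v(\mathrm{pos}(v))=F_v(m)-\sum_{v\prec a_i}\big(F_v(i)-F_v(i-1)\big).$$
Thus the four conditions are equivalent to four equations of the form $\sum_{b\prec a}\Phi(b,a)=\text{constant}$. Each $\Phi$ is a polynomial of degree at most 5 in each of the two labels, where the first entry of a label selects the job type.

By Lemma 1, these are equations on the digits of $X$. Let $X_{\max}=\sum_b\ell_b\sum_aq_a$, and let $\mathcal T$ be the set of integers in $[0,X_{\max}]$ whose digits satisfy the equations. We can list $\mathcal T$ in polynomial time, and we may assume that it is non-empty. The independent set exists if and only if some schedule has $X\in\mathcal T$.

Let $\Omega=2X_{\max}+2$. For every $T\in\mathcal T$, add two jobs $a'_T\in A$ and $b'_T\in B$ of processing time 1 and weight $\Omega-T$. The Smith orders for the weights $w_j+u_j$ begin with these pairs in a fixed sequence, each pair in either order. They end with the original jobs in any order. The $w$-cost of such a schedule is
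$$V_0+X+\sum_{T:\,b'_T\prec a'_T}(\Omega-T)$$
for a constant $V_0$.

Let $V=V_0+\Omega$, and choose $U$ so that $U+V$ is the minimum of $\sum_j(w_j+u_j)C_j$. A schedule is feasible with $w$-cost at most $V$ if and only if it is one of these Smith orders and has $w$-cost exactly $V$. Since $X<\Omega$ and $\Omega-T>\Omega/2$, this means that the last sum has exactly one term, and that $X$ equals the corresponding $T$.

Both $U$ and $V$ are polynomially bounded. With $\varepsilon=1/(U+V+1)$, a factor $1+\varepsilon$ on either bound admits no further schedules. We have proved the following.

**Theorem 1.** *Problem 2A-CWSCT is strongly NP-hard. Unless P = NP it has no FPTAS, even if the returned schedule may have $u$-cost $(1+\varepsilon)U$.*

## 3 The Lower Bound for Approximation Schemes

In $k$-SUM we are given sets $Z_1,\dots,Z_k$ of integers in binary. The question is whether there are $z_l\in Z_l$ with $\sum_l z_l=0$. This problem has no algorithm with running time $f(k)|I|^{O(1)}$ unless FPT = W[1] [1, 4].

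We pass through an intermediate problem. Write $x^+=\max\{x,0\}$. A *selection instance* of order $K$ consists of:

- a permutation $h_1,\dots,h_K$ of $1,\dots,K$;
- colors $\chi_1,\dots,\chi_K\in\{0,\dots,4\}$, such that $h$ increases along every color class and $K$ is the only index of color 4;
- finite sets $Y_i\subset\mathbb Z$ and functions $\varphi_i:Y_i\to\mathbb Q$.

Its objective function on $Y_1\times\dots\times Y_K$ is
$$E(y)=\sum_{j<i}(h_i-h_j)^+y_iy_j+\sum_i\varphi_i(y_i).$$

**Lemma 2.** *From a $k$-SUM instance one can compute in polynomial time a selection instance of order $K=7k$, such that $\min E\le-1$ if the answer is YES and $\min E\ge1$ if the answer is NO.*

The proof is in Section 5. We now encode a selection instance by jobs whose data depend on a small number $\theta>0$. The terms of order 1 in the two costs will force a rigid shape on the schedule. The terms of order $\theta^2$ will force the choice of one $y_i$ from each $Y_i$. The terms of order $\theta^3$ will equal a positive multiple of $E(y)$. The $w$-cost is needed only for the first step, and only to a precision that depends on $K$ alone.

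**The jobs of $A$.** Let $L=16K^3$ and $M=L^{10}$. Let $\omega_j=1$ for $j<K$, and $\omega_K=2K^2$. With $[\cdot]$ denoting an indicator, put
$$f(i)=\big([\chi_i=0],\dots,[\chi_i=4],\ i,\ i^2,\ L^{\chi_i}\big),\qquad g(j)=(1,\ j,\ \omega_j).$$
Define $\ell_i$ and $q_j$ as in Lemma 1, with $d=8$. Then
$$L^{\chi_i}M^7\le\ell_i\le(1+1/L)L^{\chi_i}M^7,\qquad \omega_jM^{16}\le q_j\le2\omega_jM^{16}.\tag{2}$$
The set $A$ consists of $a_1,\dots,a_K$, where $a_j$ has processing time and weight $q_j$. Let
$$Q_i=\sum_{j\ge i}q_j,\qquad T=\sum_i\ell_iQ_i,\qquad V=T+\sum_{i\le j}q_iq_j.$$
From (2) we get $T\le8K^4L^4M^{23}$ and $V\le M^{33}=O(K^{990})$.

We also get $q_K\le Q_i<(1+1/K)q_K$. Hence the integers $s_{h_i}=h_iQ_i$ satisfy $0<s_1<\dots<s_K$. Put $s_0=0$ and
$$\psi(r)=\sum_{t=1}^K(s_t-s_{t-1})(r-t+\tfrac12)^+.$$
On $[h_i-\frac12,h_i+\frac12]$ this function is affine with slope $h_iQ_i$.

**The jobs of $B$.** We describe a job $b\in B$ by its weight $u_b$ and a number $r_b$, and we set $p_b=u_b(1+\theta^2r_b)$. For $t=1,\dots,K$ there is a *filler* with $r=t-\frac12$ and weight $(s_t-s_{t-1})/\theta$.

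For every $i$ and every $y\in Y_i$ there is a *candidate* $b=(i,y)$. It belongs to *group* $i$ and has color $\chi_i$. With $y_{\max}\ge1$ bounding all $|y|$, put
$$\eta=\frac1{4K^2\,y_{\max}\max_i\ell_i},\qquad r_b=h_i+\frac{\eta y}{\ell_i},\qquad \kappa_b=\frac{\psi(r_b)}{Q_i}=\frac{\psi(h_i)}{Q_i}+\frac{\eta h_iy}{\ell_i}.$$
Note that $|r_b-h_i|<\frac12$.

The weight of a candidate involves two correction terms $\gamma_b$ and $\gamma'_b$. For candidates $b'$ of group $j$ and $b$ of group $i$, let $G(b',b)=\ell_i\ell_j(r_b-r_{b'})^+$. For a sequence $S$ of candidates define
$$E_2(S)=\sum_{b\in S}\gamma_b-\sum_{b'\prec b\text{ in }S}G(b',b),$$
$$E_3(S)=\sum_{b\in S}\gamma'_b-\sum_{b'\prec b\text{ in }S}(\kappa_b+\kappa_{b'})G(b',b).$$
Call $S$ a *transversal* if $S=((1,y_1),\dots,(K,y_K))$. We choose the corrections so that every transversal satisfies
$$E_2(S)=\Gamma:=\sum_{j<i}\ell_i\ell_j(h_i-h_j)^+,\qquad E_3(S)=\eta^2E(y).\tag{3}$$

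For the first equation, we give a candidate $b$ of group $i$ the value
$$\gamma_b=\sum_{j<i}\ell_i\ell_j(r_b-h_j)^++\sum_{j>i}\ell_i\ell_j(h_j-r_b)^+.$$
Consider $b'=(j,y_j)$ and $b=(i,y_i)$ with $j<i$. If $h_j>h_i$, all terms belonging to this pair vanish. Otherwise their contribution to $E_2$ is
$$\ell_i\ell_j\big((r_b-h_j)+(h_i-r_{b'})-(r_b-r_{b'})\big)=\ell_i\ell_j(h_i-h_j),$$
as required.

For the second equation, observe that when $h_j<h_i$ we have
$$G(b',b)=\ell_i\ell_j(h_i-h_j)+\eta(\ell_jy_i-\ell_iy_j).$$
Multiplying out shows that $-(\kappa_b+\kappa_{b'})G(b',b)$ equals $\eta^2(h_i-h_j)y_iy_j$, plus a polynomial in $y_i$ alone, plus a polynomial in $y_j$ alone. Let $\rho_i$ be the sum, over all pairs, of these polynomials in $y_i$. Then $\gamma'_{(i,y)}=\eta^2\varphi_i(y)-\rho_i(y)$ gives (3).

Finally, for a candidate $b$ of group $i$, let $\hat u_b=\ell_i(1+\theta\kappa_b)$ and
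$$u_b=\frac{\ell_iQ_i-\theta^2\gamma_b-\theta^3\gamma'_b}{Q_i-\theta\psi(r_b)-\theta^2\sum_{\text{candidates }b'}\hat u_{b'}(r_b-r_{b'})^+}.\tag{4}$$
Thus $u_b=\hat u_b+O(\theta^2)$, and both $u_b$ and $p_b$ equal $\ell_i+O(\theta)$.

The constants hidden in $O(\theta^t)$ depend on the selection instance, but not on $\theta$ or on the schedule. They arise from polynomially many products of boundedly many numbers of polynomial encoding length, and from the denominator in (4), which is at least $Q_i/2$ for small $\theta$. So they are at most $2^{\mathrm{poly}}$, as is $1/\eta$.

We may therefore fix $\theta=2^{-\mathrm{poly}}$ so small that all comparisons below hold. The job data are then positive rationals of polynomial encoding length. They become integers after scaling the processing times, the $u$-weights and the budget, which affects neither feasibility nor approximation ratios.

**The budget.** Running $b$ before $b'$ costs
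$$(p_bu_{b'}-p_{b'}u_b)^+=\theta^2u_bu_{b'}(r_b-r_{b'})^+$$
more than the better of their two orders. Let $U_1$ be the $u$-cost of running all of $A$ first and then $B$ in Smith order. The $u$-cost of an arbitrary schedule is
$$U_1+\theta^2\sum_{b\prec b'}u_bu_{b'}(r_b-r_{b'})^+-\sum_{b\prec a_j}u_bq_j.\tag{5}$$
Its $w$-cost is
$$V-T+\sum_{b\prec a_j}p_bq_j.\tag{6}$$
We set $U=U_1-T+\theta^2\Gamma$. Running $B$ first in Smith order has $u$-cost at most $U_1-1/\theta$, so the instance is feasible.

Let $X$ be the sum of $\ell_iq_j$ over all pairs $b\prec a_j$ in which $b$ is a candidate, with $i$ denoting the group of $b$. Call a schedule *regular* if $X=T$ and there is a set $S$ of candidates with the following properties.

- A member of $S$ of group $i$ precedes $a_j$ if and only if $j\ge i$.
- All other jobs of $B$ follow all jobs of $A$.
- For every color, $S$ has as many members of this color as there are indices of this color.

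We view $S$ as a sequence. It has $K$ members and is sorted by groups.

**Lemma 3.** *Every feasible schedule with $w$-cost at most $V+\frac23$ is regular.*

*Proof.* A filler has processing time at least $1/\theta$, so by (6) it follows all jobs of $A$. The $w$-cost is then $V-T+X+O(\theta)$. By (5), the $u$-cost is at least $U_1-X-O(\theta)$. As $X$ is an integer, the two bounds give $X=T$.

Every pair contributes at least $M^{23}$ to $X$, so there are at most $\nu=8K^4L^4$ pairs. Lemma 1 applies with $R=2K^2L^4$, because $\nu R=M/16$. Hence the pairs counted by $X$ and the reference pairs $\{(i,j):i\le j\}$ give the same sum for every linear combination of the functions $f_s(i)g_t(j)$. The span of the $f_s$ contains $1,i,i^2$ and the color indicators. The span of the $g_t$ contains $1$, $j$ and $[j=K]$.

Let $S$ be the set of candidates before $a_K$. The functions $[\chi_i=c][j=K]$ give the condition on colors. In particular, one candidate of group $K$ precedes $a_K$. The function $[\chi_i=4]$ has sum 1, so this candidate precedes no other job of $A$. Hence $a_K$ is the last job of $A$.

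Now use the function $2i-2j-1+(K-i+1)^2[j=K]$, whose sum over the reference pairs is 0. A member $b\in S$ of group $i$ contributes
$$\sum_{j:\,b\prec a_j}(2i-2j-1)-\sum_{j\ge i}(2i-2j-1).$$
This is non-negative, and it vanishes only if $b$ precedes exactly the jobs $a_j$ with $j\ge i$. ∎

**Lemma 4.** *If a regular schedule runs $B\setminus S$ in Smith order, then its $u$-cost is*
$$U+\theta^2(E_2(S)-\Gamma)+\theta^3E_3(S)+O(\theta^4).$$

*Proof.* Only jobs $b\in S$ contribute to the sums in (5). For such a job, write the sum over the later jobs $b'$ as the sum over all of $B$ minus the sum over the earlier ones. With $i$ denoting the group of $b$, (5) becomes
$$U_1-\sum_{b\in S}u_b\Big(Q_i-\theta\psi(r_b)-\theta^2\!\!\sum_{\text{candidates }b'}\!\!u_{b'}(r_b-r_{b'})^+\Big)-\theta^2\!\!\sum_{b'\prec b\text{ in }S}\!\!u_bu_{b'}(r_b-r_{b'})^+.$$
The large bracket differs from the denominator in (4) by $O(\theta^4)$. So the first sum equals
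$$T-\theta^2\sum_{b\in S}\gamma_b-\theta^3\sum_{b\in S}\gamma'_b+O(\theta^4).$$
Each term of the last sum equals $(1+\theta(\kappa_b+\kappa_{b'}))G(b',b)+O(\theta^2)$. ∎

**Lemma 5.** *If the sequence $S$ of a regular schedule is not a transversal, then $E_2(S)\ge\Gamma+1$.*

*Proof.* Let $S$ have $1+d_i$ members of group $i$. Then $d\ne0$ and $\sum_i|d_i|\le2K$, and $d$ sums to zero on every color class.

Written out, $E_2(S)$ has at most $2K^2$ terms of the form $\ell_i\ell_j(\cdot)^+$. By the choice of $\eta$, replacing every $r_b$ with the corresponding $h_i$ changes the total by at most 1. Since $(1+d_i)+(1+d_j)-(1+d_i)(1+d_j)=1-d_id_j$, we obtain
$$E_2(S)\ge\Gamma-1-\sum_{j<i}d_id_j\ell_i\ell_j(h_i-h_j)^+.$$

Let $c$ be the largest color on which $d$ does not vanish, and let $\lambda=L^cM^7$. If $d_id_j\ne0$, then by (2) the number $\ell_i\ell_j/\lambda^2$ is within $3/L$ of $[\chi_i=\chi_j=c]$. Replacing it by this indicator causes a total error of at most $\lambda^2\cdot2K^2\cdot K\cdot3/L=\frac38\lambda^2$.

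Let $D_t$ be the sum of the $d_i$ with $\chi_i=c$ and $h_i\le t$. On this color class $h$ is increasing and $d$ sums to zero, so
$$-\sum_{j<i,\ \chi_i=\chi_j=c}d_id_j(h_i-h_j)=\sum_tD_t^2\ge1.$$
Therefore $E_2(S)\ge\Gamma-1+\frac58\lambda^2\ge\Gamma+1$. ∎

Suppose that $E(y)\le-1$ for some $y$. Run $(1,y_1),a_1,\dots,(K,y_K),a_K$, and then the other jobs in Smith order. This schedule is regular. It is feasible by Lemma 4 and (3), and its $w$-cost is $V+O(\theta)\le V+\frac14$.

Now suppose that $\min E\ge1$, and that some feasible schedule has $w$-cost at most $V+\frac23$. It is regular by Lemma 3, and it stays feasible when $B\setminus S$ is put in Smith order. By Lemmas 4 and 5, $S$ is a transversal. By (3), its $u$-cost is then at least $U+\theta^3\eta^2-O(\theta^4)>U$, a contradiction.

Let $\varepsilon=1/(4M^{33})$, so that $1/\varepsilon=O(k^{990})$. Since $(1+\varepsilon)(V+\frac14)<V+\frac23$, a $(1+\varepsilon)$-approximation decides the $k$-SUM instance. An efficient PTAS would thus imply FPT = W[1].

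For the ETH bound we use a standard argument (compare [16]). By sparsification [9] and the textbook reduction from 3-SAT, ETH gives a $\delta>0$ such that Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{\delta m})$. Split the numbers into $k$ nearly equal parts, list the subset sums of each part, and subtract the target from the first list. This is a $k$-SUM instance of size $2^{m/k}m^{O(1)}$.

For fixed $k$, a scheme with exponent $O(\varepsilon^{-1/1000})=O(k^{0.99})$ would solve this instance in time $2^{O(m/k^{0.01})}$ times a polynomial in $m$. For large $k$ this contradicts ETH.

**Theorem 2.** *Problem 2A-CWSCT has no efficient PTAS unless FPT = W[1]. Under ETH it has no approximation scheme with running time $f(\varepsilon)|I|^{O(\varepsilon^{-1/1000})}$, for any function $f$.*

## 4 A Polynomial Time Approximation Scheme

We assume that the instance is feasible, that $A\ne\emptyset$, and that $1/\varepsilon\ge2$ is an integer. We also assume $n\ge1/\varepsilon$, since otherwise we can try all schedules. Call a number *small* if it is $|I|^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$. For a set $S$ of jobs, $p(S)$, $w(S)$ and $u(S)$ denote the corresponding sums.

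We first simplify the order of $A$ and then that of $B$. The first step rounds the remaining weight, in the spirit of Megow & Verschae [13]. An *$A$-suffix* of a schedule is the set of jobs of $A$ in a final segment.

**Lemma 6.** *In a small number of steps one can compute a family $\mathcal A$ that contains all $A$-suffixes of some feasible schedule of $w$-cost at most $(1+\varepsilon)(1+4\varepsilon)\mathrm{OPT}$.*

*Proof.* Round every $w_a$ up to a power $\hat w_a$ of $1+\varepsilon$. Jobs of equal rounded weight form a *class*, which we sort by non-decreasing processing time. Take an optimal schedule, and put each class in this order within the positions that it occupies. No position completes later than before. So the resulting schedule $\pi$ is feasible and has $\hat w$-cost at most $(1+\varepsilon)\mathrm{OPT}$.

A *tail* is a subset of $A$ that contains a final segment, possibly empty, of every class and nothing else. For a non-empty tail $R$, let $D$ be the power of two with $D/2<\hat w(R)\le D$. Call a class *light* if its rounded job weight is at most $\varepsilon D/n$. At most $m=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$ classes have job weight in $(\varepsilon D/n,D]$. Let $g=\varepsilon D/m$.

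The *closure* $\overline R$ contains all light classes. From each other class $J$ it contains the longest final segment of weight at most $g\lceil\hat w(R\cap J)/g\rceil$. We put $\overline\emptyset=\emptyset$. Then $R\subseteq\overline R$ and
$$\hat w(\overline R)\le\hat w(R)+2\varepsilon D\le(1+4\varepsilon)\hat w(R).$$
Closure preserves inclusion: as $R$ grows, light classes stay light, and $g$ is replaced by a multiple of itself.

A closure is determined by $D$ and by $m$ non-negative integers with sum at most $m/\varepsilon+m$. Hence we can list a family of $O(|I|)\cdot(e(1/\varepsilon+2))^m$ sets that contains all closures. This number is small.

Let $R_t$ be the set of jobs of $A$ in positions $t,\dots,n$ of $\pi$. Let $c_t$ be the completion time of position $t$, with $c_0=0$. We build a new schedule in steps $t=1,\dots,n$. If position $t$ holds a job of $B$, we append that job. Otherwise we append $\overline{R_t}\setminus\overline{R_{t+1}}$ in order of job index.

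The first $t$ steps use only jobs from the first $t$ positions of $\pi$, so they finish by time $c_t$. The new schedule is therefore feasible. Its $w$-cost is at most
$$\sum_tc_t\big(\hat w(\overline{R_t})-\hat w(\overline{R_{t+1}})\big)=\sum_t(c_t-c_{t-1})\,\hat w(\overline{R_t}),$$
which is at most $1+4\varepsilon$ times the $\hat w$-cost of $\pi$. Each of its $A$-suffixes has the form $R'\cup\{a\in R:a\ge i\}$, with $R$ and $R'$ in our list. Let $\mathcal A$ consist of all such sets. ∎

Number the jobs of $B$ in Smith order. The next lemma combines the guessing idea of [12] with mean busy times [6] and with rounding along an edge of a polytope, as in Goemans & Ravi [7].

**Lemma 7.** *Let $\pi$ be a feasible schedule of $w$-cost $V$. There are a set $B_0\subseteq B$ with $|B_0|<1/\varepsilon$ and a feasible schedule of $w$-cost at most $(1+\varepsilon)V$ that orders $A$ as $\pi$ does and has the following property. For every $b'\in B\setminus B_0$ there is a threshold $\lambda$ such that, for all $b\in B\setminus B_0$:*

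- *if $b\prec b'$, then $p_b\le\lambda$;*
- *if $b'\prec b$ and $b<b'$, then $p_b>\lambda$.*

*Proof.* Let $B_0$ contain the jobs $b$ with $p_b\cdot w(\{a:b\prec a\})>\varepsilon V$ in $\pi$. These products sum to at most $V$, so $|B_0|<1/\varepsilon$. Call the other jobs of $B$ *free*.

Fix the order of $A\cup B_0$ as in $\pi$. The gaps of this sequence, including its two ends, are the *slots*. Let $W_s$ be the $w$-weight after slot $s$. A free job $b$ is *admissible* in $s$ if $p_bW_s\le\varepsilon V$. It is then admissible in all later slots as well.

A *fractional assignment* $x$ puts a fraction $x_{bs}$ of each free job $b$ into each of its admissible slots $s$, with $\sum_sx_{bs}=1$. The pieces in a slot are run in order of job index. Let $\rho(t)=u_j/p_j$ for the job $j$ that runs at time $t$, and define
$$\beta(x)=\int t\,\rho(t)\,dt+\tfrac12\sum_bu_bp_b.$$
For integral $x$ this is the $u$-cost. The $w$-cost of an integral $x$ is a constant plus $\sum_{b,s}p_bW_sx_{bs}$. Call this affine function $\alpha(x)$.

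Consider the assignments that have $\beta(x)\le U$ and the same total processing time in every slot as $\pi$. They form a compact set on which $\alpha=V$. The set contains the assignment of $\pi$, by Smith's rule. Choose $x$ in this set to maximize $\sum_{b,s}b\,s\,p_bx_{bs}$. We claim that

$$b<b',\quad s'<s,\quad x_{bs}>0,\quad x_{b's'}>0\quad\Longrightarrow\quad b\text{ is not admissible in }s'.\tag{7}$$

Otherwise, exchange short pieces of $b$ and $b'$ of equal length between the two slots, and sort the slots again. Neither operation increases $\beta$, but the maximized sum increases.

Let $P$ be the polytope of all assignments whose support is contained in that of $x$. It is a product of simplices. We show that $\beta$ is affine on $P$.

Each piece contributes to the integral its weight times the midpoint of its time interval. In the resulting expansion, the terms that involve a single job add up to a constant. Those that involve a free job and a job of $A\cup B_0$ are linear. For $z\in P$, two free jobs $b<b'$ contribute
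$$u_{b'}p_b+(u_bp_{b'}-u_{b'}p_b)\sum_{s'<s}z_{b's'}z_{bs}.$$
By (7), on the support of $x$ the relation $s'<s$ holds exactly when $b$ is not admissible in $s'$. So the last sum equals the sum of $z_{b's'}$ over those slots $s'$, which is linear.

Now minimize $\alpha$ over $\{z\in P:\beta(z)\le U\}$. The minimum is at most $V$, and it is attained at a vertex of $P$ or on an edge of $P$. The endpoints of an edge are integral assignments that differ in a single job. By admissibility, their $\alpha$-values differ by at most $\varepsilon V$, and one of them has $\beta\le U$.

We obtain a feasible schedule of $w$-cost at most $(1+\varepsilon)V$ that satisfies (7). For a free job $b'$ in slot $s$, take $\lambda=\varepsilon V/W_s$, or $\lambda=\infty$ if $W_s=0$. ∎

Let $\pi^*$ be the schedule obtained by applying Lemma 6 and then Lemma 7, and let $V^*$ be its $w$-cost. We guess $B_0$. A *box* is a set of the form
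$$\{b\in B\setminus B_0:\ \lambda_1<p_b\le\lambda_2,\ b<i\}.$$
There are $O(n^3)$ boxes. Let $\mathcal S$ consist of all unions of a box, a subset of $B_0$, and a difference of two members of $\mathcal A$. The size of $\mathcal S$ is small, and $\mathcal S$ contains the set of all jobs.

We claim that every non-empty segment of $\pi^*$ whose job set lies in $\mathcal S$ splits as $S',j,S''$, where $j$ is a job and $S',S''\in\mathcal S$. Any segment meets $A$ in a difference of two $A$-suffixes, so only the box needs attention. If the box is empty, any $j$ will do. Otherwise let $j$ be its job of largest index. By Lemma 7, the threshold of $j$ separates the other jobs of the box into those before $j$ and those after $j$, and both parts are boxes. This decomposition resembles that of Lawler [10] for total tardiness.

Let every sequence start at time 0. The $w$-cost of $S',j,S''$ is the sum of the $w$-costs of $S'$ and $S''$, plus the increment
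$$(p(S')+p_j)\,(w_j+w(S'')).$$
The same formula holds for $u$. A complete recursive decomposition has $n$ increments.

We guess a power of two $D$ with $V^*\le D<2V^*$. As in the usual scaling technique [17], we round every $w$-increment up to a multiple of $\varepsilon D/n$. For every $S\in\mathcal S$ and every integer $t\le n/\varepsilon+n$, we compute the least $u$-cost of a recursively decomposed ordering of $S$ with rounded $w$-cost at most $t\varepsilon D/n$. We do this by increasing $|S|$, trying all splits of $S$ and all ways to distribute $t$. The $u$-costs are never rounded.

For the correct guesses, the table contains a feasible schedule of $w$-cost at most
$$V^*+\varepsilon D\le(1+2\varepsilon)V^*=(1+O(\varepsilon))\,\mathrm{OPT}.$$
We return the best feasible schedule over all guesses. Rescaling $\varepsilon$ gives the result.

**Theorem 3.** *Problem 2A-CWSCT has a PTAS that respects the budget exactly and runs in time $|I|^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ for $0<\varepsilon\le\frac12$.*

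## 5 Something about Sums and Squares

It remains to prove Lemma 2. We want $E$ to imitate $(z_1+\dots+z_k)^2$, although its coefficients are distances. The idea is to tie several variables together so that the distances cancel. Let $N\ge1$ bound the absolute values in the $k$-SUM instance, and put
$$K=7k,\qquad D=36KN,\qquad\mu=40k^2D^2,\qquad\Lambda_l=\mu^{l+1}\quad(0\le l\le k).$$

We name the indices $(l,t)$, with $1\le l\le k$ and $1\le t\le7$. The index $(l,t)$ has $h$-value $7(l-1)+t$. The list of indices begins with the *singles* $(1,6),\dots,(k,6)$. It continues with the *blocks* $l=1,\dots,k$, where block $l$ is
$$(l,3),\ (l,7),\ (l,4),\ (l,1),\ (l,5),\ (l,2).$$
The colors $0,1,2,3$ go to $t\in\{3,4,5\}$, $t\in\{1,2\}$, $t=6$ and $t=7$, respectively. The last index is then recolored with 4. Along every color class, $h$ increases.

The variable of $(l,t)$ is $y_{l,t}=c_{l,t}z_{l,t}$, where $z_{l,t}$ ranges over $Z_l$. The coefficients are:

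| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $c_{l,t}$ | $-11\Lambda_l-\mu$ | $15\Lambda_l+\mu$ | $\Lambda_l$ | $-5\Lambda_l$ | $\Lambda_l$ | $1$ | $-\Lambda_l$ |

They satisfy
$$\sum_{t\ne6}c_{l,t}=0,\qquad\sum_{t\ne6}t\,c_{l,t}=\mu.\tag{8}$$

First consider the products in $E$ that belong to a single value of $l$, and drop $l$ from the notation. They occur for the pairs $34,45,35,37,15,12,67$. By adding multiples of the squares $z_t^2$, which we put into the functions $\varphi$, we turn their sum into $G_l$, where
$$\begin{aligned}2G_l={}&\Lambda^2\big(5(z_3-z_4)^2+5(z_4-z_5)^2-2(z_3-z_5)^2+4(z_3-z_7)^2\big)\\&+4\Lambda(11\Lambda+\mu)(z_1-z_5)^2+(11\Lambda+\mu)(15\Lambda+\mu)(z_1-z_2)^2+\Lambda(z_6-z_7)^2.\end{aligned}$$

Call a block *intact* if its six $z$-values are equal. Since $5x^2+5y^2-2(x+y)^2\ge x^2+y^2$, we always have $G_l\ge0$. Moreover, $G_l\ge\Lambda_l^2/2$ if block $l$ is not intact, and $G_l\ge\Lambda_l/2$ if $z_{l,6}\ne z_{l,7}$. If all seven values are equal, then $G_l=0$.

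We complete the functions $\varphi$ so that
$$E=\sum_lG_l+\frac\mu2\sum_lz_{l,6}^2-\frac\mu4+J,$$
where $J$ collects the products that involve two different values of $l$.

A *unit* is a single or a block. For a unit, let $\sigma$ be the sum of its variables $y_i$, and let $\tau$ be the sum of its products $h_iy_i$. Take a unit with number $l$ and a unit with number $l'>l$, and mark the sums of the latter by primes. The pair contributes $\sigma\tau'-\tau\sigma'$ to $J$, unless the first unit is a block and the second is a single. In that case it contributes 0. By (8), an intact block with common value $z$ has $\sigma=0$ and $\tau=\mu z$.

Give a single the *size* 1, an intact block the size $\Lambda_0=\mu$, and any other block $l$ the size $\Lambda_l$. Then $|\sigma|$ and $|\tau|$ are at most $D$ times the size. There are at most $2k^2$ pairs of units. So any collection of pairs contributes, in absolute value, at most $4k^2D^2=\mu/10$ times its largest product of two sizes. There are three cases.

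*Some block is not intact.* Let $l$ be the last such block. Then $|J|\le\frac\mu{10}\Lambda_l\Lambda_{l-1}=\Lambda_l^2/10$, while $G_l\ge\Lambda_l^2/2$. Hence $E\ge1$.

*All blocks are intact, but $z_{l,6}\ne z_{l,7}$ for some $l$.* Pairs of blocks contribute nothing, so $|J|\le\mu^2/10$. Since $G_l\ge\mu^2/2$, again $E\ge1$.

*For every $l$, all seven values equal some $z_l\in Z_l$.* For $l<l'$, single $l$ and block $l'$ contribute $\mu z_lz_{l'}$. The pairs of singles contribute a total $J'$ with $|J'|\le\mu/10$, and all other pairs contribute nothing. Therefore
$$E=\frac\mu2(z_1+\dots+z_k)^2-\frac\mu4+J'.$$
This is at most $-1$ if the sum is zero, and at least $1$ otherwise.

All numbers have polynomial encoding length, and Lemma 2 follows. ∎
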